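\documentclass{amsart}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\Uf}{U_{\mathrm{flat}}}
\newcommand{\Uo}{U_{\mathrm{out}}}
\newcommand{\step}[2]{\smallskip\noindent\emph{Step #1: #2.}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[Sequential Monte Carlo and the barrier height]{The worst-case cost of annealed Sequential Monte Carlo on $\R^d$ has degree $d/2$ in the barrier height}
\author{Claude}
\date{Autonomous unpublished manuscript}

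\begin{document}

\begin{abstract}
Han showed that annealed sequential Monte Carlo (ASMC) with Langevin moves samples the Gibbs measure of a fixed double-well energy on $\R^d$ at a cost polynomial in the inverse temperature, with a degree independent of $d$. We show that this does not extend to the height $D$ of the barrier between the wells. For each fixed $d\ge2$ we construct double-well energies with bounded Hessian, gradient bounded below away from five critical points, and basin masses bounded below at all temperatures up to $D^{2-o(1)}$, all uniformly in $D$. Started in the first well, or from exact samples at a temperature of at least $D$, ASMC with multinomial resampling loses the second well with high probability unless its cost exceeds $D^{d/2}/(\log D)^{9d}$. This holds for every deterministic choice of cooling schedule, sample size and running times. Conversely, for fixed target temperature, accuracy and confidence, a cost of $O(D^{d/2}\log^3D)$ suffices for every energy in this class, from initial points of energy $O(D)$.
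\end{abstract}

\maketitle

\section{Introduction}

We show that the worst-case cost of the Annealed Sequential Monte Carlo algorithm, over uniformly nondegenerate double-well energies on $\R^d$ with barrier height of order $D$, is $D^{d/2}$ up to logarithmic factors. Here the dimension $d\ge2$, the target temperature, the accuracy and the confidence are fixed, and the parameters of the algorithm are chosen before it runs.

For a fixed energy with wells of equal depth, Han~\cite{Han} bounded the cost at temperature $\eta$ by $\eta^{-7}$, up to logarithms, in every dimension. Langevin dynamics is slow because the ratio $D/\eta$ is large, so it is natural to hope for a bound of dimension-independent degree in this ratio. The question is specific to the non-compact setting. On a fixed torus a bound on the Hessian also bounds $D$, whereas on $\R^d$ the barrier can grow as the wells move apart. Our lower bound answers the question negatively.

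Section~\ref{s:informal} describes the result informally, and Section~\ref{s:related} compares it with earlier work. The precise statements are in Section~\ref{s:main}.

\subsection{Informal statement of the main results}\label{s:informal}
For an energy $U\colon\R^d\to\R$ and a temperature $\epsilon>0$, write $\pi_\epsilon=e^{-U/\epsilon}/Z_\epsilon$, where $Z_\epsilon=\int e^{-U/\epsilon}\,dx$. This measure is invariant for the diffusion
\begin{equation}\label{e:langevin}
 dY_t=-\nabla U(Y_t)\,dt+\sqrt{2\epsilon}\,dW_t .
\end{equation}
We study the algorithm of~\cite{HIS,Han}, and allow each level its own running time.

\medskip
\noindent\textbf{Algorithm 1} (ASMC with target $\pi_\eta$). Fix a sample size $N$, temperatures $\eta_1>\dots>\eta_M=\eta$ and times $T_1,\dots,T_M>0$. Given $N$ initial particles, do the following for $k=1,\dots,M$.
\begin{enumerate}[(1)]
\item Move the particles independently by~\eqref{e:langevin} with $\epsilon=\eta_k$, for time $T_k$.
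\item If $k<M$, replace them by $N$ independent draws from the current particles, with probabilities proportional to $w_k=\exp(-(1/\eta_{k+1}-1/\eta_k)U)$.
\end{enumerate}
Return the final particles $x^1,\dots,x^N$.
\medskip

The parameters are deterministic, but may be chosen with full knowledge of $U$. We set
\[
 \cost=N(1+\tau),\qquad \tau=T_1+\dots+T_M .
\]
If all the $T_k$ equal $T$ and $MT\ge1$, this is within a factor of two of the time complexity $MNT$ used in~\cite{Han}. Resampling is free of charge.

\begin{theorem}\label{t:intro}
Fix $d\ge2$ and $\theta\in(0,1)$. For every large $D$ there is a double-well energy with wells of equal depth and barrier between $D$ and $2D$ that has the following properties.
\begin{enumerate}[(i)]
\item It satisfies the assumptions of~\cite{Han} with constants independent of $D$. The lower bound on the basin masses holds at all temperatures up to $D^2/(\log D)^{10}$.
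\item At each temperature $\eta\le1$, each well has mass $\frac12+o(1)$ as $D\to\infty$.
\item Run Algorithm~1 from the bottom of the first well, with $\eta\le1$ and any parameters such that $\cost\le D^{d/2}(\log D)^{-9d}$. With probability at least $1-\theta$, it returns no particle in the basin of the second well.
\end{enumerate}
\end{theorem}

Thus no bound of the form $C(D/\eta)^\kappa$ with $\kappa<d/2$ can hold if $C$ depends only on the dimension, the accuracy, the confidence and the constants in the assumptions. There is no conflict with~\cite{Han}, where the constants may depend on $U$ in any way. Theorem~\ref{t:upper} below shows that the exponent $d/2$ is sharp.

In the example each minimum lies in a pit of depth about $D$ and radius $\sqrt D$. Each pit is surrounded by a sloping plateau of radius $D^{1-o(1)}$, and so it occupies a fraction $D^{-d/2+o(1)}$ of the volume. The second plateau is slightly higher than the first. The Gibbs measure moves into the pits before it is cold enough for this offset to matter. A population that has not found the second pit, however, is still on the plateau when the offset begins to matter, and resampling then removes it. The slope does point towards the pit, but it takes effect only at much lower temperatures. In fact, gradient flow from a bounded number of random points finds both wells in time $O(D)$ (Remark~\ref{r:easy}).

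The main difficulty is that the parameters are arbitrary. The first temperature may scatter the particles very far, and $M$ may be much larger than $N$. The system then need not be close to its large-$N$ limit, and we must rule out that selection herds the particles into the pit. We do this by averaging test functions over subpopulations defined by ancestry. Such averages satisfy supermartingale inequalities however the size of the subpopulation changes.

We do not treat adaptive schedules, other resampling rules, or annealed importance sampling.

\subsection*{Plan of the paper}
Section~\ref{s:proof} deduces the lower bound from three lemmas. Section~\ref{s:energy} constructs the energy, and Section~\ref{s:clans} proves the two estimates on the particle system. Section~\ref{s:upper} proves the upper bound.

\subsection{Related work}\label{s:related}
Bounds of dimension-independent degree in $1/\eta$ were proved for ASMC by Han, Iyer and Slep\v cev~\cite{HIS} on the torus, and by Han~\cite{Han} on $\R^d$. For annealed importance sampling the degree was reduced to two by Agarwal, Iyer, Jameson, Son and Wimmer~\cite{AIJSW} on the torus, and by Son~\cite{Son} on $\R^d$. All these results fix the energy. Remark~1.6 of~\cite{AIJSW} rescales the energy to read the bound as quadratic in the barrier height; the constant then depends on the rescaled energy. For ASMC, Theorem~\ref{t:intro} shows that dependence of this kind can change the degree.

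Finite-sample bounds for SMC under mixing hypotheses appear in~\cite{MMS,LCV}, and under local mixing hypotheses in~\cite{MS,LSG}. Existing lower bounds include one for normalizing constants, derived from a central limit theorem~\cite{LCV}, and a bias of order $M/N$ in a Brownian example~\cite{ZWCL}.

The obstruction we use is classical. Bhatnagar and Randall~\cite{BR} showed that a first-order phase transition slows down simulated tempering. Woodard, Schmidler and Huber~\cite{WSH} gave general conditions under which narrow modes make tempering chains mix slowly, and Machta~\cite{Machta} studied golf-course landscapes. These are the closest negative results we know, and they concern the relaxation of Markov chains. Lower bounds for tempered Langevin dynamics without weights are in~\cite{CKSV}. The oracle lower bounds in~\cite{GLR,HZ} hide a mode from every algorithm, whereas our wells are easy to locate. Our contribution is a sharp lower bound for the output of the interacting particle system, valid for all deterministic parameters and under uniform versions of the hypotheses of~\cite{Han}.

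The martingales in the lower bound adapt two standard objects: the neutral martingale of the Wright--Fisher model and the unbiased Feynman--Kac estimator~\cite{DM}. The upper bound uses the standard variance decomposition from~\cite{DM}.

\section{Main Result}\label{s:main}

The following assumptions involve constants $A\ge1$, $p>0$ and $D\ge2$. The first is a quantitative form of nondegeneracy.

\begin{assumption}\label{a:reg}
The function $U$ is smooth, $\min U=0$, and $\|\Hess U\|\le A$. The set $\cC$ of critical points has at most five elements, $U\le2D$ on $\cC$, and
\begin{equation}\label{e:grad}
 |\nabla U(x)|\ge A^{-1}\min\{1,\dist(x,\cC)\}\qquad\text{for all }x\in\R^d .
\end{equation}
\end{assumption}

\begin{assumption}\label{a:wells}
There are exactly two local minima, $x_{\min,1}$ and $x_{\min,2}$, and $U$ vanishes at both. The barrier, which is the infimum of $\max U$ over paths joining them, is attained at a unique critical point. This point has index one.
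\end{assumption}

Let $\Omega_i$ be the basin of attraction of $x_{\min,i}$ for the flow $\dot x=-\nabla U(x)$.

\begin{assumption}\label{a:mass}
For $i=1,2$ and $0<\epsilon\le D^2/(\log D)^{10}$ we have $\pi_\epsilon(\Omega_i)\ge p$.
\end{assumption}

These imply Assumptions~2.1--2.3 of~\cite{Han}, with $c=dA$, $C_U=1/A$, $C_m=p^{-1/2}$, $\eta_{\min}=0$ and $\eta_{\max}=D^2/(\log D)^{10}$. A start at $x_{\min,1}$ satisfies Assumption~2.4 there with $C_{\mathrm{ini}}=0$.

\begin{theorem}[Lower bound]\label{t:lower}
For every $d\ge2$ there is $A=A(d)$, and for every $\theta\in(0,1)$ there are $p=p(d,\theta)>0$ and $D_0=D_0(d,\theta)$, such that the following holds. For each $D\ge D_0$ there is an energy $U$ satisfying Assumptions~\ref{a:reg}--\ref{a:mass}, with barrier in $[D,2D]$, such that
\[
 \sup_{0<\eta\le1}\bigl|\pi_\eta(\Omega_2)-\tfrac12\bigr|\to0\qquad\text{as }D\to\infty .
\]
Moreover, run Algorithm~1 with any $\eta\le1$ and any deterministic parameters satisfying
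\begin{equation}\label{e:budget}
 \cost\le D^{d/2}(\log D)^{-9d}.
\end{equation}
Suppose either that all particles start at $x_{\min,1}$, or that $\eta_1\ge D$ and they start as independent samples from $\pi_{\eta_1}$. Then
\[
 \P\bigl(x^i\notin\Omega_2\text{ for all }i\bigr)\ge1-\theta .
\]
\end{theorem}

No upper bound on $\eta_1$ or $M$ is imposed. The matching upper bound needs only the first assumption. We write $\|h\|_{\mathrm{osc}}=\sup h-\inf h$.

\begin{theorem}[Upper bound]\label{t:upper}
Given $d$, $A$ and $\delta,\theta\in(0,1)$, there are constants $T$, $C_\eta$, $C_N$, depending only on these four numbers, such that the following holds. Let $U$ satisfy Assumption~\ref{a:reg}, let $\eta\le1$, and let all initial points have energy at most $2D$. Choose $M$ so that $2^{M-2}\eta\in[D,2D)$, and take
\[
 \eta_1=C_\eta D^2,\qquad \eta_k=2^{M-k}\eta\ \ (k\ge2),\qquad T_k=T,\qquad N\ge C_NM^2D^{d/2}.
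\]
Then for every bounded measurable $h$,
\[
 \P\Bigl(\Bigl|\frac1N\sum_{i=1}^Nh(x^i)-\int h\,d\pi_\eta\Bigr|\le\delta\|h\|_{\mathrm{osc}}\Bigr)\ge1-\theta .
\]
In particular, a cost of $O(D^{d/2}\log^3(D/\eta))$ suffices.
\end{theorem}

Take $\eta=1$, $\delta=\theta=1/4$, and $A,p$ as in Theorem~\ref{t:lower}. For large $D$, the optimal cost in the worst case over energies satisfying Assumptions~\ref{a:reg}--\ref{a:mass}, and over initial points of energy at most $2D$, therefore lies between $D^{d/2}(\log D)^{-9d}$ and $CD^{d/2}(\log D)^3$.

\section{Proof of the Main Result}\label{s:proof}

\subsection{Notation and convention}
\begin{enumerate}[(i)]
\item In Sections~\ref{s:proof}--\ref{s:clans}, the constants $c,C>0$ depend only on $d$. A number $K\ge10$ is fixed first, and $D$ is then taken large. The notation $o(1)$ refers to $D\to\infty$ and is uniform over the parameters allowed in Theorem~\ref{t:lower}.
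\item We use the scales
\[
 L=\log D,\qquad g=\frac D{L^2},\qquad R=\frac D{L^5},\qquad \ell=KR,\qquad \rho=\sqrt D .
\]
The closed ball of radius $r$ about the origin is $B(r)$. The \emph{pit} $B_i$ is the closed ball of radius $\rho$ about $x_{\min,i}$.
\item Put $\beta_k=1/\eta_k$ and $\gamma_k=\beta_{k+1}-\beta_k$. We change time by $ds=2\eta_k\,dt$ on level $k$, which then ends at $s_k=\sum_{j\le k}2\eta_jT_j$. In this time each particle has generator
\[
 \cL=\tfrac12\Delta-\tfrac12\beta\,\nabla U\cdot\nabla,\qquad \beta=\beta_k\text{ on level }k .
\]
The configuration at time $s_k$ is the one before resampling, and $s_k+$ denotes the instant after it. The history up to time $s$ is $\cF_s$.
\item The \emph{line} of a particle is the continuous path traced by it and its ancestors. The number of particles in $B(r)$ at time $s$ is $n_s(r)$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{t:lower}}
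The first lemma lists what we need from the energy.

\begin{lemma}\label{l:energy}
There is $A=A(d)$ such that, for every $K\ge10$ and all large $D$, there is an energy satisfying Assumptions~\ref{a:reg}--\ref{a:mass} with $p=cK^{-d}$. Its barrier is in $[D,2D]$, its minima are $x_{\min,1}=(2\ell+1)e_1$ and $x_{\min,2}=0$, and the following hold.
\begin{enumerate}[(i)]
\item $\Omega_2\subset B(R)$, and $\pi_\eta(\Omega_2)=\frac12+o(1)$ uniformly in $\eta\le1$.
\item We have
\[
 U=D+\Uf+J+H_1+H_2+\Uo .
\]
Here $|\Uf|\le C\ell$. The function $J$ is radial and nonincreasing, equals $g$ on $B(R)$, and vanishes for $|x|\ge2R$. The function $H_i$ takes values in $[-2D,0]$ and vanishes outside $B_i$. Finally, $\Uo\ge0$ vanishes on $B(4\ell)$.
\item $x\cdot\nabla U\le CD$ on $B_2$, and $x\cdot\nabla U\le CR$ on $B(\ell)\setminus B_2$. Also, $|\nabla U|\le C$ on $\{2R\le|x|\le4\ell\}\setminus B_1$.
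\item If $|x|\ge R$ and $g/5\le U(x)-D\le4g/5$, then $cg\le|\nabla U(x)|^2\le CD$.
\end{enumerate}
\end{lemma}

Since $\ell=o(g)$, part (ii) gives $U\le D+2g\le2D$ on $B(4\ell)$, and
\begin{equation}\label{e:levels}
 U\ge D+\tfrac9{10}g\ \text{ on }B(R)\setminus B_2,\qquad U\le D+\tfrac15g\ \text{ on }\{2R\le|x|\le4\ell\}.
\end{equation}

We divide the run using three inverse temperatures,
\[
 b_0=\frac1{DL},\qquad b_1=\frac{L^4}{D},\qquad b_2=2b_1 .
\]
They satisfy $b_0D=1/L$, $b_1g=L^2$ and $b_2R=2/L$. Let $k_j$ be the last level with $\beta_{k_j}\le b_j$, and put $\sigma_j=s_{k_j}$. If there is no such level, put $\sigma_j=0$. Note that $k_j<M$, because $\eta\le1$. Finally, let $\zeta$ be the first time $s\ge\sigma_0$ at which some particle lies in $B_2$.

The next lemma says that, until time $\zeta\wedge\sigma_2$, selection cannot concentrate the particles near the origin. In it and in Lemma~\ref{l:climb}, the algorithm is started as in Theorem~\ref{t:lower}.

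\begin{lemma}\label{l:focus}
Let $0<\vartheta\le1/(100d)$, $\varrho\ge1$, $\xi\in(0,1]$ and $t\ge0$, and suppose that $\Lambda:=\vartheta\ell^2/\varrho^2\ge2$. The probability that
\begin{equation}\label{e:focus}
 n_s(\varrho)\ge\max\{1,\xi\,n_s(4\ell)\}\quad\text{for some }s\in[t-\varrho^2,t]\cap[0,\zeta\wedge\sigma_2]
\end{equation}
is at most
\begin{equation}\label{e:focusbound}
 C\exp\Bigl(-\frac1{2\sqrt\vartheta}\Bigr)+\frac{C\log^2\Lambda}{\xi\,\Lambda^{d/2}} .
\end{equation}
\end{lemma}

The last lemma says that, after time $\sigma_1$, no line climbs onto the raised plateau. For $j\in\{1,3\}$ let
\[
 \Gamma_j=\{x:\ |x|\ge R,\ U(x)\le D+jg/5\}.
\]

\begin{lemma}\label{l:climb}
Assume~\eqref{e:budget}, and let $j\in\{1,3\}$. With probability $1-o(1)$, no line visits $\Gamma_j$ at a time $s\ge\sigma_1$ and later reaches the energy $D+(j+1)g/5$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
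\step1{Choice of $K$}
Take $\varrho=2R$ and $\xi=\theta/8$ in Lemma~\ref{l:focus}, so that $\Lambda=\vartheta K^2/4$. Choose $\vartheta$ small and then $K$ large, so that~\eqref{e:focusbound} is at most $\theta/4$. Let $U$ be given by Lemma~\ref{l:energy} for this $K$. Taking $t=\sigma_1$, we obtain
\begin{equation}\label{e:share}
 \P\Bigl(\zeta>\sigma_2,\ \ n_{\sigma_1}(2R)\ge\max\bigl\{1,\tfrac\theta8n_{\sigma_1}(4\ell)\bigr\}\Bigr)\le\frac\theta4 .
\end{equation}

\step2{The second pit is not found in time}
After $\sigma_0$ the temperature is below $DL$, so $\sigma_2-\sigma_0\le2DL\tau$. Cover $[\sigma_0,\sigma_2]$ by at most $1+2L\tau$ intervals of length $\rho^2=D$. On each of them apply Lemma~\ref{l:focus} with $\varrho=\rho$, $\xi=1/N$ and $\vartheta=L^{-4}$, so that $\Lambda=K^2D/L^{14}$. By~\eqref{e:budget} and $d\ge2$,
\begin{equation}\label{e:nopit}
 \P(\zeta\le\sigma_2)\le CL(1+\tau)\bigl(e^{-L^2/2}+ND^{-d/2}L^{7d+2}\bigr)=o(1).
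\end{equation}

\step3{The population on the raised plateau dies out}
If $\sigma_1=0$, then $\eta_1<D$, so all particles start at $x_{\min,1}\in\Gamma_1$. In this case the theorem follows from Lemma~\ref{l:climb} and~\eqref{e:levels}. Assume from now on that $\sigma_1>0$.

At a time $s\ge\sigma_1$, call a particle \emph{low} if its line was in $\{2R<|x|\le4\ell\}$ at time $\sigma_1$. Call it \emph{high} if its line stayed in $B(2R)\setminus\Gamma_3$ throughout $[\sigma_1,s]$. For $k\ge k_1$, let $\xi_k$ be the proportion of high particles among the high and low particles at time $s_k$, with $0/0=0$. By~\eqref{e:share},
\[
 \P(\zeta>\sigma_2,\ \xi_{k_1}>\theta/8)\le\theta/4 .
\]

Call a level $k\in[k_1,k_2]$ \emph{good} if $\zeta>s_k$ and all low particles have energy at most $D+2g/5$ at time $s_k$. By~\eqref{e:levels}, \eqref{e:nopit} and Lemma~\ref{l:climb}, all these levels are good with probability $1-o(1)$. At the end of a good level every high particle has energy above $D+3g/5$. Its weight is therefore at most $e^{-a_k}$ times that of any low particle, where $a_k=\gamma_kg/5$.

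Condition on which offspring have a parent that is high or low. Each of these offspring is high with probability at most $\xi_k/(\xi_k+(1-\xi_k)e^{a_k})$. The subsequent motion can only remove the label ``high''. Hence, if $k$ is good and $\xi_k\le1/2$, the AM--GM inequality gives
\[
 \E(\xi_{k+1}\mid\cF_{s_k})\le\frac{\xi_k}{\xi_k+(1-\xi_k)e^{a_k}}\le e^{-a_k/2}\xi_k .
\]
Consider
\[
 \Xi_k=\xi_k\exp\Bigl(\frac12\sum_{k_1\le j<k}a_j\Bigr),\qquad k_1\le k\le k_2+1,
\]
stopped at the first $k\le k_2$ that is not good or has $\xi_k>1/2$. It is a nonnegative supermartingale. On the event $\xi_{k_1}\le\theta/8$, its final value exceeds $1/2$ with conditional probability at most $\theta/4$.

Suppose all the levels are good and the final value is at most $1/2$. Then the process was not stopped early. Also,
\[
 \frac12\sum_{j=k_1}^{k_2}a_j\ge\frac{(b_2-b_1)g}{10}=\frac{L^2}{10}.
\]
Thus $\xi_{k_2+1}\le e^{-L^2/10}<1/N$, and no high particle remains. We conclude that, with probability at least $1-\theta/2-o(1)$, no returned particle is high.

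\step4{Conclusion}
Suppose a returned particle lies in $B(R)$ and is not high. At some time $s\ge\sigma_1$ its line was in $\Gamma_3$ or outside $B(2R)$. In the second case it later crossed the sphere $|x|=2R$, which lies in $\Gamma_3$. In both cases the line visited $\Gamma_3$ and afterwards reached the sphere $|x|=R$, where $U\ge D+9g/10$. By Lemma~\ref{l:climb}, the probability that any line does this is $o(1)$. Since $\Omega_2\subset B(R)$, the theorem follows.
\end{proof}

\section{Construction of the energy (Lemma~\ref{l:energy})}\label{s:energy}

We start from a radial landscape, tilt it so that only five critical points remain, and then add the pits. Write $x=(x_1,x')$, $r=|x|$, $y=|x'|$ and $\langle y\rangle=\sqrt{1+y^2}$. Let $\omega\in[0,\pi]$ be the angle between $x$ and $e_1$.

\begin{proof}[Proof of Lemma~\ref{l:energy}]
\step1{The tilt}
For $r\ge1$ put
\[
 G(x)=-x_1+\frac{x_1}{4r}\bigl(\langle y\rangle-1\bigr).
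\]
Its gradient and Hessian are bounded. Using $y=r\sin\omega$ and $\langle y\rangle-1\le r$, we find
\begin{align}
 \partial_rG&=-\cos\omega+\frac{y\cos\omega\sin\omega}{4\langle y\rangle}=-\sgn(x_1)+O\Bigl(\frac{y^2}{r\langle y\rangle}\Bigr),\label{e:Gr}\\
 \frac1r\partial_\omega G&=\Bigl(1-\frac{\langle y\rangle-1}{4r}\Bigr)\sin\omega+\frac{y\cos^2\omega}{4\langle y\rangle}\ge\frac y{4\langle y\rangle}.\label{e:Gw}
\end{align}
Let $\tilde G=\chi(r/R)G$, where $\chi$ is a fixed smooth function equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. There is $a=a(d)\ge2$ such that $|\nabla\tilde G|\le a$ and $\|\Hess\tilde G\|\le a$.

\step2{The landscape without pits}
Fix three smooth functions on $\R$:
\begin{itemize}
\item $S$ is odd and nondecreasing, with $S(t)=t$ on $[0,2a]$ and $S=3a$ on $[4a,\infty)$;
\item $J_0$ equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $J_0'<0$ on $(0,1)$;
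\item $\Pi$ vanishes on $(-\infty,0]$, with $0\le\Pi''\le1$ everywhere and $\Pi''=1$ on $[1,\infty)$.
\end{itemize}
Define $F$ by $F(0)=0$ and
\[
 F'(r)=\begin{cases}S(r),&0\le r\le R/2,\\ -S(r-3R/4),&R/2\le r\le R,\\ S(r-2\ell),&r\ge R.\end{cases}
\]
Set $J=gJ_0((r-R)/\sqrt g)$ and
\[
 V=D+F(r)+\tilde G+J+\Pi(r-4\ell).
\]
Then $V$ is smooth, $\|\Hess V\|\le C$, and $|F+\tilde G|\le4ar$. Since $F+\tilde G$ increases along rays for $r\ge4\ell$,
\begin{equation}\label{e:Vlower}
 V\ge D-C\ell+\Pi(r-4\ell).
\end{equation}

Wherever the radial derivatives of $J$ and $\Pi(r-4\ell)$ are nonzero, they have the sign of $F'$. So $\partial_rV$ has the sign of $F'$ and modulus at least $a$, unless $r$ is within $2a$ of $0$, $3R/4$ or $2\ell$. For $r\le2a$ we have $\nabla V=x$.

In the other two shells, $\partial_rV$ equals $-(r-3R/4)+\partial_rG$ and $(r-2\ell)+\partial_rG$ respectively, and $\partial_\omega V=\partial_\omega G$. By~\eqref{e:Gr} and~\eqref{e:Gw}, the critical points in these shells are
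\[
 z_1=(2\ell+1)e_1,\quad z_3=(\tfrac34R-1)e_1,\quad z_4=-(2\ell-1)e_1,\quad z_5=-(\tfrac34R+1)e_1,
\]
with indices $0$, $1$, $d-1$ and $d$. Put $z_2=0$. In these shells, \eqref{e:Gw} gives $|\nabla V|\ge1/6$ when $y\ge1$. When $y\le1$, the two formulas give
\[
 |\nabla V|\ge c\bigl(y+\bigl|r-|z_i|\bigr|\bigr)\ge c|x-z_i|
\]
for the nearest $z_i$. Hence $V$ satisfies~\eqref{e:grad} with a constant depending only on $d$.

\step3{The pits}
Fix a smooth nondecreasing $q$ with $q(t)=t^2$ on $[0,\frac12]$ and $q=1$ on $[1,\infty)$. Define
\[
 U(x)=V(x)\,q\bigl(|x-z_1|/\rho\bigr)\,q\bigl(|x-z_2|/\rho\bigr).
\]
Then $U\ge0$, with equality exactly at $x_{\min,i}=z_i$, $i=1,2$. On the pits $V=(1+o(1))D$ and $|\nabla V|\le C$. As $\rho^2=D$, this gives $\|\Hess U\|\le C$.

We claim that
\begin{equation}\label{e:star}
 (x-z_i)\cdot\nabla V\ge c\min\{|x-z_i|,|x-z_i|^2\}\quad\text{on }B_i .
\end{equation}
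For $i=2$ the left side is $rS(r)$. For $i=1$ put $r_1=2\ell+1$. By~\eqref{e:Gr} and~\eqref{e:Gw}, the left side is
\begin{multline*}
 (r-r_1\cos\omega)\,\partial_rV+\frac{r_1\sin\omega}r\,\partial_\omega V\\
 \ge(r-r_1)\bigl(S(r-r_1+1)-1\bigr)+\Bigl(\frac14-\frac{C\rho}\ell\Bigr)\frac{y^2}{\langle y\rangle}.
\end{multline*}
This proves~\eqref{e:star}, because $|x-z_1|\le|r-r_1|+Cy$ on $B_1$.

By~\eqref{e:star}, the derivative of $U$ in the direction away from $z_i$ is at least $|x-z_i|$ for $|x-z_i|\le\rho/2$, and at least $c$ on the rest of $B_i$. Thus $U$ has the same critical points as $V$ and satisfies Assumption~\ref{a:reg} with $A=A(d)$.

Every path from $z_2$ to $z_1$ meets the sphere $r=|z_3|$. By~\eqref{e:Gw}, the unique minimum of $U$ on this sphere is at $z_3$. On the segment from $z_2$ to $z_1$, the maximum of $U$ is also at $z_3$. So Assumption~\ref{a:wells} holds, and the barrier is $U(z_3)=D+g+O(R)$.

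\step4{The masses}
We have $\partial_rU>0$ for $0<r\le R/2$, and $\partial_rU<0$ for $r=R$. Therefore $B(R/2)\subset\Omega_2\subset B(R)$. Points outside $B(R)$ flow to $z_1$ or $z_4$. The stable manifold of $z_4$ is a null set, so almost all of them belong to $\Omega_1$.

On $B_i$ the energy is comparable to $|x-z_i|^2$. Each pit therefore contributes to $Z_\epsilon$ an amount comparable to $\min\{\epsilon,D\}^{d/2}$. For $\epsilon\le R^2$, the complement of the pits contributes at most $C\ell^de^{-(D-C\ell)/\epsilon}$, by~\eqref{e:Vlower}. There are two cases.
\begin{itemize}
\item If $\epsilon\le g$, this contribution is $o(\epsilon^{d/2})$, because $D/\epsilon\ge L^2$.
\item If $g\le\epsilon\le R^2$, it is at most $C\ell^de^{-D/\epsilon}$. Each basin receives at least $cR^de^{-D/\epsilon}$ of it, because $U\le D+2g$ on $B(4\ell)$.
\end{itemize}
Since $R^2=D^2/L^{10}$, Assumption~\ref{a:mass} holds with $p=cK^{-d}$.

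Within distance $\rho/2$ of $z_i$, $i=1,2$, we have $U=(1+o(1))|x-z_i|^2$. Elsewhere in the pits $U\ge D/5$. Each basin thus contributes $(1+o(1))(\pi\eta)^{d/2}$ to $Z_\eta$, uniformly in $\eta\le1$. This proves (i).

\step5{The remaining properties}
Let $\bar x$ be the point of $B(4\ell)$ nearest to $x$. Part (ii) holds with
\[
 \Uf(x)=F(|\bar x|)+\tilde G(\bar x),\qquad \Uo(x)=V(x)-V(\bar x),\qquad H_i=(U-V)\mathbf 1_{B_i}.
\]
For (iii), note that $|\nabla U|\le A\rho$ on $B_2$, that $|\nabla U|\le4a$ on $B(R)\setminus B_2$ and on $\{2R\le r\le4\ell\}\setminus B_1$, and that $\partial_rU<0$ for $R\le r\le\ell$.

The upper bound in (iv) follows from $|\nabla U|^2\le2AU$, which holds for any nonnegative function with Hessian bounded by $A$. For the lower bound, a point as in (iv) lies outside the pits and has $r\le5\ell$. So either $g/10\le J\le9g/10$ or $\Pi(r-4\ell)\ge g/10$. The corresponding term of $V$ then has radial derivative of modulus at least $c\sqrt g$, and the other terms have bounded gradient.
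\end{proof}

\begin{remark}\label{r:easy}
Start the gradient flow at a uniform point of $B(4\ell)$. By~\eqref{e:grad}, it spends time at most $2A^2D$ at distance at least $1$ from $\cC$. If it starts in $B(R/2)$, it stays there. If it starts within $c\ell$ of $z_1$, it stays outside $B(R)$, and its energy is too low for it to come within distance $1$ of $z_4$, since $V(z_4)-V(z_1)=4\ell$. So for each well, with probability bounded below independently of $D$, the flow comes within distance $1$ of its minimum in time $O(D)$.
\end{remark}

\section{Estimates for the particle system (Lemmas~\ref{l:focus} and~\ref{l:climb})}\label{s:clans}

\subsection{Averages over clans}
Fix a time $u$ and a closed set $\Gamma$. At time $s\ge u$, the \emph{clan of $\Gamma$} consists of the particles whose line has met $\Gamma$ during $[u,s]$. Let $m_s(f)$ be the average of $f(s,\cdot)$ over the clan. For a positive function $w$, put $m^w_s(f)=m_s(wf)/m_s(w)$. Both quantities are defined to be zero if the clan is empty.

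\begin{lemma}\label{l:clan}
Let $f\ge0$ be $C^1$ in time and $C^2$ in space, and suppose that it vanishes on $\partial\Gamma$.
\begin{enumerate}[(a)]
\item Suppose that, until some stopping time, $(\partial_s+\cL)f\le\mathfrak c(s)$ at the positions of the clan members, where $\mathfrak c\ge0$ is deterministic. Then, until that time, $m_s(f)-\int_u^s\mathfrak c$ is a local supermartingale within each level.
\item $\E(m_{s_k+}(f)\mid\cF_{s_k})\le m_{s_k}^{w_k}(f)$.
\item Let $w=w'w''$. Suppose that $\log w''$ has oscillation at most $\alpha$ on the clan, and that $w'(x)<w'(y)$ implies $f(s,x)\ge f(s,y)$. Then $m_s^w(f)\le e^\alpha m_s(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Within a level no member leaves the clan, and at most $N$ particles join. A particle joins at a point of $\partial\Gamma$, where $f=0$, and this cannot increase the average. It\^o's formula between these times gives (a).

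For (b), condition on which offspring have a parent in the clan. If there are none, the new average is zero. Otherwise each of their parents has law $m^{w_k}_{s_k}$.

For (c), we have $m_s^w(f)\le e^\alpha m_s^{w'}(f)$. Summing the inequality
\[
 (w'(x)-w'(y))(f(s,x)-f(s,y))\le0
\]
over pairs of members gives $m_s^{w'}(f)\le m_s(f)$.
\end{proof}

We use the maximal inequality in the following form. Suppose that $X\ge0$ on $[u,t]$, that $X_s-\int_u^s\mathfrak c$ is a local supermartingale within levels, and that $\E(X_{s_k+}\mid\cF_{s_k})\le e^{\alpha_k}X_{s_k}$ for constants $\alpha_k\ge0$ with sum at most $1$. Then $X_s\exp(-\sum_{u\le s_k<s}\alpha_k)+\int_s^t\mathfrak c$ is a nonnegative supermartingale. Hence, for $\lambda>0$,
\begin{equation}\label{e:max}
 \P\Bigl(\sup_{[u,t]}X\ge\lambda\Bigr)\le\frac e\lambda\Bigl(\E X_u+\int_u^t\mathfrak c\Bigr).
\end{equation}

We also use the $C^2$ function given by $\psi(z)=e^z-1-z-z^2/2$ for $z\ge0$ and $\psi(z)=0$ for $z\le0$. It satisfies
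\begin{equation}\label{e:psi}
 0\le\psi'\le2\psi+1,\qquad 0\le\psi''\le2\psi'+1 .
\end{equation}

\subsection{Selection does not concentrate the particles (Lemma~\ref{l:focus})}
We use a backward heat kernel to detect concentration. Selection against $\Uo$ can increase its average by removing members that wander far away. A second test function controls this effect.

\begin{proof}[Proof of Lemma~\ref{l:focus}]
Put $v_0=\vartheta\ell^2$ and $u=\max\{0,t+\varrho^2-v_0\}$. Every time $s$ in~\eqref{e:focus} lies in $[u,t]$. We work on the event $\{\zeta\wedge\sigma_2\ge u\}\in\cF_u$, and stop all processes at $\zeta\wedge\sigma_2\wedge t$.

Let $m$ and $\tilde m$ be the averages over the clans of $B(\ell)$ and of $\partial B(\ell)$, both started at time $u$. The second clan is contained in the first. Since lines are continuous, it contains every member of the first that lies outside $B(\ell)$.

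\step1{The first test function}
Before the stopping time, every particle in $B(\ell)$ satisfies
\[
 \beta\,x\cdot\nabla U\le C_1/L
\]
for some $C_1=C_1(d)$. This follows from Lemma~\ref{l:energy}(iii). Indeed, up to time $\sigma_0$ we have $\beta\le b_0$, and afterwards $\beta\le b_2$ and $B_2$ contains no particle. Put $d'=d-C_1/L$ and
\[
 \varphi(s,x)=\Bigl(\frac{v_0}v\Bigr)^{d'/2}e^{-|x|^2/(2v)},\qquad v=t+\varrho^2-s\in[\varrho^2,v_0].
\]
At such a particle,
\[
 (\partial_s+\cL)\varphi=\frac{d'-d+\beta\,x\cdot\nabla U}{2v}\,\varphi\le0 .
\]
For $|x|\ge\ell$, the function $\varphi$ increases with $v$ on $(0,v_0]$, so $\varphi<1$ there.

Fix a convex $C^2$ function $\Upsilon$ with $\Upsilon=0$ on $[0,1]$ and $\Upsilon(z)=z-3/2$ for $z\ge2$. Let $f=\Upsilon(\varphi)$. This function is radial and nonincreasing, and it vanishes for $|x|\ge\ell$. Where $\Upsilon''(\varphi)\ne0$ we have $1\le\varphi\le2$, and hence $|x|^2\le dv\log\Lambda$. Therefore, at every particle,
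\begin{equation}\label{e:source1}
 (\partial_s+\cL)f\le\tfrac12\Upsilon''(\varphi)|\nabla\varphi|^2\le\frac{C\log\Lambda}v .
\end{equation}
The right side has integral at most $C\log^2\Lambda$ over $[u,t]$.

Next, $\E m_u(f)\le C$. If $u>0$, then $f(u,\cdot)=0$. If $u=0$ and the particles start at $x_{\min,1}$, the clan is empty. For the remaining start, condition on which particles lie in $B(\ell)$. Each of them has density at most $C\ell^{-d}$, since $0\le U/\eta_1\le2$ on this ball. Also,
\[
 \int f\,dx\le\int\varphi\,dx\le Cv_0^{d/2}\le C\ell^d .
\]

\step2{The second test function}
Let $z(x)=\dist(|x|,[\ell,3\ell])/\sqrt{v_0}$ and $z_*=1/(2\sqrt\vartheta)$. Where $0<z<z_*$, we have $|x|\ge\ell/2$ and $\beta|\nabla U|\le Cb_2\le C/\ell$. By~\eqref{e:psi} there is $C_2=C_2(d)$ such that
\[
 \cL\,\psi(z)\le\frac{C_2}{v_0}\bigl(\psi(z)+1\bigr)\qquad\text{where }z<z_* .
\]
Let $\Theta(a)=1-(1-a)_+^3$, which is concave and $C^2$, with $0\le\Theta'\le3$ on $[0,\infty)$. Define
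\[
 \Phi(s,x)=\Theta\Bigl(e^{C_2(t-s)/v_0}\,\frac{\psi(z(x))}{\psi(z_*)}\Bigr).
\]
Then $0\le\Phi\le1$. Moreover, $\Phi=0$ for $\ell\le|x|\le3\ell$, and $\Phi=1$ for $|x|\le\ell/2$ and for $|x|\ge7\ell/2$. Finally,
\begin{equation}\label{e:source2}
 (\partial_s+\cL)\Phi\le\frac C{v_0\,\psi(z_*)} .
\end{equation}
The right side has integral at most $Ce^{-z_*}$ over $[u,t]$, and $\tilde m_u(\Phi)=0$.

\step3{Resampling}
Consider a resampling time $s_k\ge u$ strictly before the stopping time. Write $w_k=w^\circ e^{-\gamma_k\Uo}$, where $w^\circ=w'w''$ and
\[
 w'=e^{-\gamma_k(J+H_1)},\qquad w''=e^{-\gamma_k(D+\Uf+H_2)} .
\]
If $s_k\ge\sigma_0$, no particle is in $B_2$. So the oscillation of $\log w''$ over the particles is at most
\[
 \alpha_k=\gamma_k\bigl(C\ell+2D\,\mathbf 1_{\{s_k<\sigma_0\}}\bigr),
 \qquad\text{and}\qquad
 \sum_{s_k<\sigma_2}\alpha_k\le Cb_2\ell+2b_0D\le1 .
\]

Suppose that $w'(x)<w'(y)$. If $y\in B_1$, then $f$ and $\Phi$ both vanish at $y$. Otherwise $J(x)>J(y)$, so $|x|<|y|$ and $|x|<2R\le\ell/2$. In either case $f(x)\ge f(y)$ and $\Phi(x)\ge\Phi(y)$. Lemma~\ref{l:clan}(c) now gives
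\[
 m^{w^\circ}(f)\le e^{\alpha_k}m(f),\qquad \tilde m^{w^\circ}(\Phi)\le e^{\alpha_k}\tilde m(\Phi).
\]

To account for $\Uo$, put $\lambda_k=\tilde m^{w^\circ}(e^{-\gamma_k\Uo})\in(0,1]$, with $\lambda_k=1$ if the second clan is empty. Members of the first clan that are not in the second have $\Uo=0$. Thus $m^{w^\circ}(e^{-\gamma_k\Uo})\ge\lambda_k$ whenever the first clan is nonempty. Also, $\Uo=0$ wherever $\Phi<1$. It follows that
\begin{equation}\label{e:tilt}
 \lambda_k\,m^{w_k}(f)\le e^{\alpha_k}m(f),\qquad
 \lambda_k\bigl(1-\tilde m^{w_k}(\Phi)\bigr)=1-\tilde m^{w^\circ}(\Phi).
\end{equation}
Define
\[
 Q_s=\prod_{u\le s_k<s}\lambda_k,\qquad X_s=Q_s\,m_s(f),\qquad \tilde X_s=1-Q_s\bigl(1-\tilde m_s(\Phi)\bigr).
\]
By Lemma~\ref{l:clan}(b) and~\eqref{e:tilt}, we have $\E(X_{s_k+}\mid\cF_{s_k})\le e^{\alpha_k}X_{s_k}$ and
\[
 \E(\tilde X_{s_k+}\mid\cF_{s_k})\le1-Q_{s_k}+e^{\alpha_k}Q_{s_k}\tilde m_{s_k}(\Phi)\le e^{\alpha_k}\tilde X_{s_k}.
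\]
Within a level, $Q$ is constant and at most $1$. So Lemma~\ref{l:clan}(a), \eqref{e:source1}, \eqref{e:source2} and~\eqref{e:max} give
\begin{equation}\label{e:two}
 \P(\sup X\ge\lambda)\le\frac{C\log^2\Lambda}\lambda,\qquad \P\bigl(\sup\tilde X\ge\tfrac12\bigr)\le Ce^{-z_*}.
\end{equation}

\step4{Conclusion}
Suppose that $\sup\tilde X<1/2$ and that~\eqref{e:focus} holds at time $s$. Then $Q_s>1/2$ and $\tilde m_s(\Phi)<1/2$. Members of the first clan outside $B(4\ell)$ belong to the second clan and have $\Phi=1$, so they form less than half of the first clan. The first clan therefore has at most $2n_s(4\ell)$ members, and a proportion at least $\xi/2$ of them lie in $B(\varrho)$.

At time $s$ we have $\varrho^2\le v\le2\varrho^2$. Since $\Lambda\le D^2$, we also have $\Lambda^{(d-d')/2}\le e^{C_1}$. Hence, on $B(\varrho)$,
\[
 \varphi\ge e^{-1/2}(\Lambda/2)^{d'/2}\ge c\Lambda^{d/2}.
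\]
We may assume that the right side is at least $3$, since otherwise the lemma is trivial for large $C$. Then $f\ge\varphi/2$ on $B(\varrho)$, and so $X_s\ge c\,\xi\Lambda^{d/2}$. The lemma follows from~\eqref{e:two}.
\end{proof}

\subsection{Lines do not climb at low temperature (Lemma~\ref{l:climb})}

\begin{proof}[Proof of Lemma~\ref{l:climb}]
Let $m$ be the average over the clan of $\Gamma_j$, started at $\sigma_1$. Stop when a member first reaches the energy $D+(j+1)g/5$. By~\eqref{e:levels}, all members stay outside $B(R)$ until then. Put $b=b_1/4$ and
\[
 f=\psi\bigl(b(U-D-jg/5)\bigr).
\]
This function vanishes on $\Gamma_j$, and Lemma~\ref{l:energy}(iv) applies at every member where $f\ne0$. Using $\beta>b_1$ and~\eqref{e:psi}, we obtain at such a member
\begin{align*}
 2\cL f&=b\psi'\cdot\bigl(\Delta U-\beta|\nabla U|^2\bigr)+b^2\psi''\,|\nabla U|^2\\
 &\le b\psi'\cdot(dA-cb_1g)+b^2|\nabla U|^2\le Cb_1^2D .
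\end{align*}
The last step uses $b_1g=L^2$. At the other members $\cL f=0$.

Since $f$ is a nondecreasing function of $U$, parts (b) and (c) of Lemma~\ref{l:clan} show that resampling does not increase $m(f)$ in conditional expectation. Initially $m(f)=0$, and $s_M-\sigma_1\le2\tau/b_1$. If the process is stopped, then $m(f)\ge\psi(L^2/20)/N$ at that time. By~\eqref{e:max} and~\eqref{e:budget}, this has probability at most
\[
 \frac{CN\tau\,b_1D}{\psi(L^2/20)}\le CL^4D^{d/2}e^{-L^2/20}=o(1).\qedhere
\]
\end{proof}

\section{The matching upper bound (Theorem~\ref{t:upper})}\label{s:upper}

The first level spreads the particles almost uniformly over the region that matters. The remaining levels are controlled by a pointwise bound on the transition density. In this section we use the original time of~\eqref{e:langevin}, and constants may also depend on $A$.

\begin{proof}[Proof of Theorem~\ref{t:upper}]
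We take $T\le1/(2A)$ and $C_\eta\ge2$ throughout.

\step1{Geometry}
The Hessian bound and $U\ge0$ give
\begin{equation}\label{e:double}
 |\nabla U|^2\le2AU,\qquad U(x)\le2U(y)+A|x-y|^2 .
\end{equation}
Let $r=\dist(x,\cC)$. Follow the curve of steepest descent from $x$ for length $r/2$. By~\eqref{e:grad}, this shows that $U(x)\ge c\min\{r,r^2\}$. Together with the quadratic upper bound about a global minimum, it gives
\begin{equation}\label{e:Z}
 c\,\epsilon^{d/2}\le Z_\epsilon\le C\epsilon^{d/2}(1+\epsilon)^{d/2}.
\end{equation}
For $H\ge3$ there is no critical value in $[HD,\infty)$, so the gradient flow retracts $\R^d$ onto $\{U\le HD\}$. This set is therefore connected. It is covered by five balls of radius $CHD$, and hence
\begin{equation}\label{e:diam}
 \operatorname{diam}\{U\le HD\}\le CHD .
\end{equation}

\step2{The transition density}
Let $P_k$ be the transition operator of level $k$, and let $p_k$ be its density. Girsanov's theorem and It\^o's formula give
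\begin{multline}\label{e:bridge}
 p_k(x,y)=(4\pi\eta_kT)^{-d/2}\exp\Bigl(-\frac{|x-y|^2}{4\eta_kT}+\frac{U(x)-U(y)}{2\eta_k}\Bigr)\\
 \times\E\exp\int_0^T\Bigl(\frac{\Delta U}2-\frac{|\nabla U|^2}{4\eta_k}\Bigr)(\mathsf B_t)\,dt ,
\end{multline}
where $\mathsf B$ is the bridge of $\sqrt{2\eta_k}\,W$ from $x$ to $y$. By~\eqref{e:double} and $T\le1/(2A)$,
\begin{equation}\label{e:pupper}
 p_k(x,y)\le C(\eta_kT)^{-d/2}e^{\beta_kU(y)/2}.
\end{equation}

\step3{Backward functions}
For $|f|\le1$, define $f_M=f$ and $f_k=w_kP_{k+1}f_{k+1}$. Write $u_k$ for $f_k$ in the case $f=1$, so that $|f_k|\le u_k$. Invariance of the Gibbs measures gives
\begin{equation}\label{e:inv}
 \int f_ke^{-\beta_kU}\,dx=Z_\eta\int f\,d\pi_\eta .
\end{equation}
We claim that, for $k<M$ and $0\le a\le\frac34\beta_{k+1}$,
\begin{equation}\label{e:moment}
 \int u_ke^{(a-\beta_k)U}\,dx\le CZ_\eta .
\end{equation}
For $j>k$ we have $a\eta_j\le1$, and so
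\[
 (\eta_j\Delta-\nabla U\cdot\nabla)e^{aU}\le dA\,a\eta_j\,e^{aU}.
\]
Hence $P_je^{aU}\le e^{dATa\eta_j}e^{aU}$. By reversibility,
\[
 \int u_{j-1}e^{(a-\beta_{j-1})U}=\int u_je^{-\beta_jU}P_je^{aU}\le e^{dATa\eta_j}\int u_je^{(a-\beta_j)U}.
\]
Iterate this for $j=k+1,\dots,M$. We have $a\sum_{j>k}\eta_j\le3/2$, and the final integral is at most $Z_{4\eta}\le CZ_\eta$. This proves~\eqref{e:moment}.

For $2\le k<M$, combine~\eqref{e:pupper} with~\eqref{e:moment} for $a=3\beta_k/2$. This gives
\[
 \|P_ku_k\|_\infty\le C(\eta_kT)^{-d/2}Z_\eta .
\]
The same bound holds for $k=M$ by~\eqref{e:Z}. Since $w_k\le1$, we conclude, with the convention $\eta_{M+1}=\eta$, that
\begin{equation}\label{e:sup}
 \|u_k\|_\infty\le C(\eta_{k+1}T)^{-d/2}Z_\eta,\qquad 1\le k\le M .
\end{equation}

\step4{The bias}
By~\eqref{e:inv}, $\nu=Z_\eta^{-1}u_1e^{-\beta_1U}\,dx$ is a probability measure. Taking $a=\beta_2/2$ in~\eqref{e:moment} gives $\nu(U>HD)\le Ce^{-H/4}$. Let $c_1=(4\pi\eta_1T)^{-d/2}$. For an initial point $x$, put
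\[
 \kappa_x(y)=c_1^{-1}p_1(x,y)\,e^{\beta_1U(y)} .
\]
By~\eqref{e:bridge}, \eqref{e:double} and $U(x)\le2D$,
\[
 \log\kappa_x(y)\le CT+C/C_\eta\qquad\text{for all }y .
\]
If $U(y)\le HD$ with $H\ge3$, then $|x-y|\le CHD$ by~\eqref{e:diam}, and so $\E|\nabla U(\mathsf B_t)|^2\le C(H^2D^2+\eta_1T)$. Jensen's inequality in~\eqref{e:bridge} then gives
\[
 \log\kappa_x(y)\ge-CT-\frac{CH^2}{C_\eta T}.
\]
Choose $H$ large, then $T$ small, and then $C_\eta$ large, so that $\kappa_x\le2$ and $\int|\kappa_x-1|\,d\nu\le\delta/16$. From now on constants may depend on $\delta$.

Let $S_0(f)$ be the average of $P_1f_1$ over the initial points. By~\eqref{e:inv} and $|f_1|\le u_1$,
\begin{equation}\label{e:bias}
 \Bigl|\frac{S_0(f)}{c_1Z_\eta}-\int f\,d\pi_\eta\Bigr|\le\frac\delta{16}.
\end{equation}

\step5{The fluctuations}
Let $\mu_k$ be the empirical measure at the end of the motion on level $k$. Put
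\[
 \hat Z_k=\prod_{j<k}\mu_j(w_j),\qquad S_k(f)=\hat Z_k\,\mu_k(f_k).
\]
Given the history up to the end of the motion on level $k-1$, the number $\hat Z_k$ is known and the particles forming $\mu_k$ are independent. It follows that $S_0(f),\dots,S_M(f)$ is a martingale, whose $k$th increment has conditional variance at most
\[
 N^{-1}\hat Z_k\,\|u_k\|_\infty\,S_{k-1}(1).
\]
Apply the martingale identity and~\eqref{e:inv} to the first $k$ levels only, and use $\kappa_x\le2$. This gives $\E\hat Z_k\le2c_1Z_{\eta_k}$. By~\eqref{e:Z} and~\eqref{e:sup}, for $k\ge2$,
\[
 \|u_k\|_\infty\,\E\hat Z_k\le CD^{d/2}c_1Z_\eta .
\]
This also holds for $k=1$, since $\hat Z_1=1$ and $\eta_1/\eta_2\le C_\eta D$.

Delete the $k$th increment whenever $\hat Z_k>(2M/\theta)\,\E\hat Z_k$. This rule is predictable. By Markov's inequality, with probability at least $1-\theta/2$ no increment is deleted. The sum of the remaining increments has mean zero and, since $\E S_{k-1}(1)=S_0(1)\le2c_1Z_\eta$, variance at most
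\[
 \frac{CM^2D^{d/2}}{\theta N}\,(c_1Z_\eta)^2 .
\]
We may assume that $h$ is not constant. Apply Chebyshev's inequality to the function $1$ and to $f=(h-\int h\,d\pi_\eta)/\|h\|_{\mathrm{osc}}$, and use~\eqref{e:bias}. If $C_N$ is large enough, then with probability at least $1-\theta$,
\[
 |S_M(f)|\le\frac\delta8\,c_1Z_\eta\qquad\text{and}\qquad S_M(1)\ge\Bigl(1-\frac\delta8\Bigr)c_1Z_\eta .
\]
On this event $|\mu_M(f)|=|S_M(f)|/S_M(1)\le\delta$, which is the required bound.
\end{proof}

\end{document}
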